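# When the log d Factor Disappears from Privacy-Preserving Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private iterative hard thresholding pays a factor $\log d$ in squared error for not knowing the support. Liang et al. state a utility bound without this factor. We show that their DP-SGD-HT does not attain it, and we study when any algorithm can. For sample size $n$, sparsity $k$ and privacy parameters $\epsilon\le1$, $\delta\le1/n$, write $N=n\epsilon$, $\Lambda=\log(1/\delta)$ and $D=\min\{\Lambda,\log(ed/k)\}$. For $\ell_2$-Lipschitz losses with a public regularizer and a bounded restricted condition number, we give a hard thresholding method whose privacy error has order
$$\frac{k\Lambda}{N^2}+\frac{\Lambda}{N}\log\Big(1+\frac{kD}{N}\Big).$$
When $k\ge N\log(2D)$, this is the rate for a known support, however large $d$ is. We prove lower bounds for large $n$, $\delta\le n^{-2}$, $\Lambda\le N$, $d\ge700k$ and $\Lambda/D\le k\le N^2/\Lambda$. They match up to constants when $k\le N/D$ and when $k\ge N\log(2D)$. In between, they match up to a factor $O(\log\log(16D))$ if $1/\delta$ is polynomial in $N$.

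*Keywords:* Sparse learning, differential privacy, minimax lower bound

## 1. Introduction

A sparse model is fitted by choosing a support and estimating the coefficients on it. With sensitive data, both tasks consume privacy. We study their cost in the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)\quad\text{subject to}\quad\|x\|_0\le k,\tag{1}$$
where each example's gradient is bounded in Euclidean norm. Throughout,
$$N=n\epsilon,\quad \Lambda=\log\tfrac1\delta,\quad D=\min\{\Lambda,\log\tfrac{ed}{k}\},\quad \nu=\frac{kD}{N},\quad \Psi=\frac{k\Lambda}{N^2}+\frac\Lambda N\log(1+\nu).$$

If the support is known, Gaussian noise gives squared error of order $k\Lambda/N^2$. If it is unknown, Wang and Gu [2] perturb the gradients and apply hard thresholding (HT), at the price of a factor $\log d$. To our knowledge, this is the best established dependence on $d$ in this model.

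Liang et al. [1] propose stochastic versions of that method and state bounds in which $d$ does not appear. Their proof treats the selected coordinates as independent of the noise, and Example 3.2 shows that the bound for DP-SGD-HT fails as $d$ grows. This raises the question of whether another algorithm can select the support for free. The answer depends on how $k$ compares with $n\epsilon$.

**Table 1.** Privacy term of the squared error, with the Lipschitz and curvature constants fixed. The lower bounds need the conditions of Theorem 5.1.

| Algorithm | Reference | Privacy term |
|---|---|---|
| DP-GD-HT | [2] | $O(k\Lambda\log(d)/N^2)$, up to a factor $\log n$ |
| DP-SGD-HT | [1] | stated as $O(k\Lambda\log(N^2/\Lambda)/N^2)$; fails for large $d$ |
| DP-LP-HT | This work | $O(\Psi)$ |
| Any | This work | $\Omega\big(\frac{k\Lambda}{N^2}+\frac\Lambda N\min\{1,\nu\}\big)$ |
| Any, if $\delta\ge N^{-p}$ | This work | $\Omega_p\big(\frac\Lambda N\cdot\frac{\log(1+\nu)}{\log\log(16+\nu)}\big)$ |

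Our contributions are the following.

- We design DP-LP-HT, which cuts each gradient into layers by magnitude and perturbs the layers separately. Under Assumptions 1 and 2, with the usual relaxation of the sparsity level, it converges linearly with privacy term $O(\Psi)$ for a bounded condition number. Always $\Psi\le 2k\Lambda D/N^2$, and $\Psi=O(k\Lambda/N^2)$ once $k\ge N\log(2D)$.
- When $k\Lambda D\ge N$, a mini-batch version attains the same bound with at most $n\epsilon/2+4T$ gradient evaluations in $T$ iterations.
- Under the conditions of Theorem 5.1, we show that $\Psi$ is optimal for $k\le N/D$ and for $k\ge N\log(2D)$. Between these ranges, a hierarchical construction shows that the logarithm in $\Psi$ is needed up to a factor $O(\log\log(16D))$, provided $1/\delta$ is polynomial in $N$. We do not close this last gap.

Section 2 reviews earlier work, and Section 3 gives the preliminaries. Section 4 analyzes the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

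## 2. Related work

### 2.1. Differential privacy

**Definition 1.** A mechanism $M$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P[M(S)\in O]\le e^\epsilon\,\mathbb P[M(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one example.

Bounded noise can remove logarithmic factors from the maximum error of many queries, as Dagan and Kur showed [7]. The noise in Section 3.1 combines their idea with the doubly exponential tails of the sinh-normal distribution of Bun et al. [8]. Thresholding noisy counts over a large domain goes back to Korolova et al. [9]. Harrison and Manurangsi [10] obtain numerical gains over Gaussian noise for selecting items with $\ell_2$-bounded weights.

Our lower bound for the term $k\Lambda/N^2$ is the standard fingerprinting argument [13, 14]. The one-level case of our hierarchy resembles the block packing of Ghazi et al. [11] and the disjoint-item instances of Dick et al. [12]. Further levels are needed for the logarithm in $\Psi$.

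### 2.2. Optimization methods

Our outer loop is iterative HT [15], analyzed with the truncation lemma of Li et al. [16]. Giving later iterations more of the privacy budget is a known device [17].

Cai et al. [3] study private sparse estimation with coordinatewise bounded data. In that model, a dependence on $\log d$ is necessary [3, 4]. Ghazi et al. [11] assume that each example's gradient is sparse. Here, as in [1, 2], gradients may be dense and only the solution is sparse.

## 3. Preliminaries

**Notations.** We assume $n\ge4$, $0<\epsilon\le1$, $0<\delta\le1/n$ and $1\le k\le d$, so that $\Lambda\ge D\ge1$. The norm $\|\cdot\|$ is Euclidean. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude, and $\|v\|_{(k)}=\|\mathcal H_k(v)\|$ is a norm. The projection onto a coordinate set $\mathcal I$ is $\pi_{\mathcal I}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, unless a subscript indicates otherwise.

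### 3.1. Privacy tools

We use the following standard facts [5, 6].

- Privacy parameters add under adaptive composition and are preserved by post-processing.
- Laplace noise of scale $\Delta/\epsilon$ makes a statistic of $\ell_1$-sensitivity $\Delta$ satisfy $(\epsilon,0)$-DP.
- Running an $(\epsilon,\delta)$-DP mechanism on $b$ of the $n$ examples, sampled without replacement, is $(\frac bn(e^\epsilon-1),\frac bn\delta)$-DP.
- If $S$ and $S'$ differ in at most $m$ examples, then
$$\mathbb P[M(S)\in O]\le e^{m\epsilon}\big(\mathbb P[M(S')\in O]+m\delta\big).\tag{2}$$

For $K\ge1$ and $w\ge1$, put
$$\sigma=\frac{1800\sqrt{K\Lambda}}\epsilon,\qquad A=\frac{100\Lambda}\epsilon,\qquad \lambda(w)=\min\Big\{\frac{w^2}\sigma,\ \frac{\sqrt w}\sigma+\frac wA\Big\}.$$
Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'=\lambda(1+\phi)$ on $(0,\infty)$. Since $\lambda$ is increasing and $\lambda(w)\le w/2$, the function $\phi$ is finite and convex. Write $\phi^{-1}$ for its inverse on $[0,\infty)$. Let $\xi$ have density proportional to $e^{-\phi}$, and let $\tilde\xi$ be $\xi$ clipped at $\pm\phi^{-1}(20\Lambda)$.

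**Lemma 3.1.**

(i) *For $U\ge1$ and $\tau=\phi^{-1}(U)$,*
$$\tau\le\sigma+2A\log\big(1+18\sqrt{K(1+U)/\Lambda}\big),\qquad E(|\tilde\xi|-\tau)_+^2\le16\tau^2e^{-U/2}.$$
*The expectation is zero if $U\ge20\Lambda$.*

(ii) *Suppose that replacing one example changes a vector statistic by some $\Delta$ with $\|\Delta\|_\infty\le1$, $\|\Delta\|^2\le5K$ and $\|\Delta\|_0\le\delta^{-5}$. Then adding independent copies of $\tilde\xi$ to its entries is $(\epsilon,\delta)$-DP.*

*Proof.* Convexity gives $\phi(x)/2\ge\phi(x/2)$. Hence
$$Ee^{\phi(\xi)/2}\le2,\qquad \mathbb P[\phi(\xi)>u]\le2e^{-u/2}.\tag{3}$$

(i) We have
$$\tau=\int_1^{1+U}\frac{dw}{\lambda(w)}\le\int_1^\infty\frac{\sigma\,dw}{w^2}+\int_0^{1+U}\frac{dw}{\sqrt w/\sigma+w/A},$$
which evaluates to the first bound. Convexity also gives $(|\xi|-\tau)_+\le\tau(\phi(\xi)-U)_+$. Integrating (3) gives the second bound. The last claim follows from the clipping.

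(ii) Consider first the unclipped noise. Fix $|t|\le1$, and put
$$\alpha=4\Lambda/\epsilon,\quad w=1+\phi(\xi),\quad X=\phi(\xi+t)-\phi(\xi),\quad \zeta=3\alpha|t|/\sigma.$$
Within distance one of $\xi$, the function $1+\phi$ is at most $\sqrt e\,w$. Since $\lambda(cw)\le c^2\lambda(w)$ for $c\ge1$, we get $|X|\le3|t|\lambda(w)$. The two branches of $\lambda$ then give
$$\alpha^2X^2\le\zeta^2w^4,\qquad \alpha|X|\le\zeta\sqrt w+w/8\le2\zeta^2+w/4.$$

Apply $e^x\le1+x+\frac{x^2}2e^{|x|}$ to both exponentials in $e^{\alpha X}+\alpha e^{-X}$. The linear terms cancel, and $Ee^{-X}=1$. Therefore
$$Ee^{\alpha X}\le1+\alpha^2E[X^2e^{\alpha|X|}]\le1+\zeta^2e^{2\zeta^2}E[w^4e^{w/4}]\le e^{4000\zeta^2},$$
because (3) gives $E[w^4e^{w/4}]\le(16/e)^4\cdot2\sqrt e<3998$.

The privacy loss $Z$ is a sum of independent variables of the form $X$, with $t=\Delta_j$. Thus
$$Ee^{\alpha Z}\le\exp(36000\alpha^2\|\Delta\|^2/\sigma^2)\le e^{\Lambda},$$
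and $\mathbb P[Z>\epsilon]\le e^{\Lambda-\alpha\epsilon}=\delta^3$. So the unclipped mechanism is $(\epsilon,\delta^3)$-DP.

Entries outside the support of $\Delta$ are independent of the others and have the same law on both datasets. On the support, (3) shows that clipping changes some entry with probability at most $2\delta^5$. The clipped mechanism is therefore $(\epsilon,\delta^3+2(1+e)\delta^5)$-DP. This suffices because $\delta\le1/4$. □

### 3.2. Assumptions

A function cannot be both Lipschitz and strongly convex on a whole line. We therefore place the Lipschitz condition of [1] on the data-dependent part of the loss.

**Assumption 1.** *Each loss is differentiable and has the form $f_i=f_0+\ell_i$, where $f_0$ is public. For every possible example, $\|\nabla\ell_i(x)\|\le l$ at all $k$-sparse $x$.*

For instance, $f_0$ may be a ridge penalty.

**Assumption 2.** *Whenever $\|x-y\|_0\le3k$,*
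$$\tfrac\rho2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2.$$

We write $\kappa=L/\rho$.

**Example 3.2.** Let every loss be $\frac12\|x\|^2-\langle e_1,x\rangle$. Then $x^*=e_1$, $\nabla f(x^*)=0$, and the stochastic gradients have zero variance. DP-SGD-HT [1] computes
$$x_{t+1}=\mathcal H_k\big(x_t-\eta(x_t-e_1+u_t)\big),$$
where $u_t$ has independent centered Gaussian entries of variance $s^2$.

On at least $d-k-1$ coordinates, the argument of $\mathcal H_k$ equals $-\eta u_{t,j}$. The retained entries other than coordinate 1 dominate the $k-1$ largest of these. So for $k\ge2$, $d\ge4k$ and every $t\ge1$,
$$E\|x_{t+1}-x^*\|^2\gtrsim\eta^2s^2k\log(d/k).$$
The bound in [1, Theorem 4.2] does not depend on $d$, so it fails for large $d$. The step that fails is $E\|\pi_{\mathcal I}u_t\|^2\le3ks^2$, in which $\mathcal I$ depends on $u_t$.

## 4. The DP-LP-HT

The core of the method is layered perturbation (LP), an estimator for the mean of vectors in the unit ball. Small entries can be hidden by bounded noise of small radius. Large entries need more noise, but there are few of them, so thresholding loses little in total.

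For integers $0\le J_0\le J$ and $y\in[0,1]$, define
$$h_*(y)=(y-2^{-J_0})_+,\qquad h_0(y)=\min\{1,2^Jy\},$$
$$h_r(y)=\min\{1,(2^ry-1)_+\}\quad\text{for }J_0<r\le J.$$
These layers decompose $y$ exactly:
$$y=h_*(y)+\sum_{r=J_0+1}^J2^{-r}h_r(y)+2^{-J}h_0(y).\tag{4}$$

**Algorithm 1: LP$(z_1,\dots,z_n;\epsilon,\delta)$**, for $\|z_i\|\le1$.

1. If $k\Lambda>N^2$, return $0$.
2. If $\nu\le1$, set $J_0=J=0$. Otherwise, take the largest $J_0$ with $4^{J_0}\le\Lambda/D$, and then the smallest $J$ with $4^{J-J_0}\ge\nu\log(e\nu)$.
3. Set $K=4^J$, $Q=4^{J-J_0}$, $U=\min\{20\Lambda,\,2\log(eQd/k)\}$ and $\tau=\phi^{-1}(U)$.
4. List the positive and negative parts of $z_i$ as $y_i\in[0,1]^{2d}$, and set entries below $1/n$ to zero. For every layer $r$, compute $c_{j,r}=\sum_ih_r(y_{ij})$.
5. For $r\ne*$, set $\hat c_{j,r}=(c_{j,r}+\tilde\xi_{j,r}-\tau)_+$, using independent copies of $\tilde\xi$.
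6. If $J_0=0$, set $\hat c_{j,*}=0$. Otherwise, set $\hat c_{j,*}=(c_{j,*}+u_j-\sigma_*D)_+$, where the $u_j$ are independent Laplace variables of scale $\sigma_*=2^{J_0}/\epsilon$.
7. Combine the $\hat c_{j,r}$ with the weights in (4). Subtract the negative half from the positive half, and return the result divided by $n$.

**Algorithm 2: DP-LP-HT.** Set $x_0=0$ and $\vartheta=1-\frac1{4\kappa}$. For $t=1,\dots,T$:

1. Set $a_t=8\kappa\,\vartheta^{-(T-t)}$.
2. Compute $v_t=\nabla f_0(x_{t-1})+l\cdot\mathrm{LP}\big((\nabla\ell_i(x_{t-1})/l)_{i\le n};\ \epsilon/a_t,\ \delta/a_t\big)$.
3. Set $x_t=\mathcal H_k(x_{t-1}-v_t/L)$.

### 4.1. Differential Privacy Guarantee of the DP-LP-HT

**Theorem 4.1.** *Algorithm 1 is $(2\epsilon,\delta)$-DP. Under Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-DP.*

*Proof.* We may assume $k\Lambda\le N^2$. Since $h_r(y)\le2^ry$ for $r\ge1$ and $h_0(y)\le2^Jy$, we have $\sum_{r\ne*}h_r(y)^2\le\frac73Ky^2$. So one example contributes to Step 5 a vector with entries in $[0,1]$ and squared norm at most $\frac73K$. The difference $\Delta$ of two such nonnegative vectors has $\|\Delta\|_\infty\le1$ and $\|\Delta\|^2\le5K$.

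Each $y_i$ has at most $n^2$ nonzero entries. Also $\nu\le k\Lambda/N\le n$, so $K\le4n\log(en)\le4n^2$ and $J+1\le n$. Hence $\|\Delta\|_0\le2n^3\le\delta^{-5}$, and Lemma 3.1 shows that Step 5 is $(\epsilon,\delta)$-DP.

Next, $h_*(y)\le2^{J_0}y^2/4$. So the statistic in Step 6 has $\ell_1$-sensitivity at most $2^{J_0}/2$, and that step is $(\epsilon,0)$-DP.

The claim for Algorithm 2 follows by composition, since $\sum_t1/a_t\le1/2$. □

### 4.2. Convergence Guarantee of the DP-LP-HT

**Theorem 4.2.** *For all $z_1,\dots,z_n$ in the unit ball with mean $\bar z$, the output $\hat z$ of Algorithm 1 satisfies*
$$E\|\hat z-\bar z\|_{(k)}^2\lesssim\Psi.$$

*Proof.* If $k\Lambda>N^2$, the error is at most $1\le\Psi$. Assume otherwise. For $c\ge0$, any threshold $\tau'\ge0$ and any real $u$,
$$|(c+u-\tau')_+-c|\le\min\{c,2\tau'\}+(|u|-\tau')_+.\tag{5}$$
This is immediate when $|u|\le\tau'$. The general case follows by clipping $u$ to $[-\tau',\tau']$.

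Up to a constant factor, it suffices to bound the error of the $2d$ sums in Step 7. We split it into five parts using (4) and (5), and bound the squared $\|\cdot\|_{(k)}$ norm of each.

*Discarded entries.* These change each sum by at most one, and so contribute at most $k$.

*Bottom layer.* The first term of (5) is at most $2\tau$ and has weight $2^{-J}$. It contributes at most $4k\tau^2/K$.

*Middle layers.* These occur only if $\nu>1$. Put $m_{j,r}=\min\{c_{j,r},2\tau\}$. With sums over $J_0<r\le J$,
$$\Big(\sum_r2^{-r}m_{j,r}\Big)^2\le2\sum_r2^{-r}m_{j,r}\sum_{r'\ge r}2^{-r'}m_{j,r'}\le8\tau\sum_r4^{-r}c_{j,r}.$$
Since $h_r(y)\le1$ and $h_r(y)=0$ unless $2^{-r}<y$, we have $\sum_r4^{-r}h_r(y)\le\frac43y^2$. Summing over all coordinates and examples bounds this part by $11n\tau$. Neither $d$ nor the number of layers enters.

*Top layer.* This occurs only if $J_0\ge1$, in which case $\nu>1$ and $D=\log(ed/k)$. It contributes at most
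$$\sum_j\min\{c_{j,*},2\sigma_*D\}^2\le2\sigma_*D\cdot n2^{J_0}/4\le n\Lambda/\epsilon.$$

*Noise above the thresholds.* In expectation, the Laplace variables contribute at most $2d\cdot2\sigma_*^2e^{-D}\le4k\Lambda/\epsilon^2$. For every other cell, Lemma 3.1 gives $E(|\tilde\xi|-\tau)_+^2\le16\tau^2k/(Qd)$. The weights of these cells in (4) sum to $2^{-J_0}$. By Jensen's inequality, their expected contribution is at most
$$2d\cdot4^{-J_0}\cdot\frac{16\tau^2k}{Qd}=\frac{32k\tau^2}K.$$

Adding the five parts and dividing by $n^2$ gives
$$E\|\hat z-\bar z\|_{(k)}^2\lesssim\frac{k\Lambda}{N^2}+\frac{k\tau^2}{Kn^2}+\mathbb I(\nu>1)\Big(\frac\tau n+\frac\Lambda N\Big).\tag{6}$$
It remains to bound $\tau$. Note that $U\le20D+2\log Q$.

If $\nu\le1$, then $K=Q=1$, and Lemma 3.1 gives $\tau\lesssim\sqrt{\Lambda D}/\epsilon$. So (6) is $O(\Lambda\nu/N)=O(\Psi)$.

If $\nu>1$, put $\chi=\log(e\nu)$. Then
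$$K\asymp k\Lambda\chi/N,\qquad \log Q\asymp\chi,\qquad K(1+U)/\Lambda\le23Q^2.$$
Lemma 3.1 gives $\tau\lesssim(\sqrt{K\Lambda}+\Lambda\chi)/\epsilon$. Therefore
$$\frac{k\tau^2}{Kn^2}\lesssim\frac{k\Lambda}{N^2}+\frac{\Lambda\chi}N,\qquad \frac\tau n\lesssim\frac\Lambda N\Big(\sqrt{\frac{k\chi}N}+\chi\Big)\le\frac\Lambda N\Big(\frac kN+2\chi\Big).$$
Both are $O(\Psi)$. □

**Lemma 4.3.** *Suppose that Assumption 2 holds, $\|x^*\|_0\le k^*$ and $k\ge(4\kappa^2+1)k^*$. Put $\theta=1-\frac1{2\kappa}$ and $\varepsilon_t=v_t-\nabla f(x_{t-1})$. Then*
$$\|x_t-x^*\|\le\theta\|x_{t-1}-x^*\|+\frac3L\big(\|\nabla f(x^*)\|_{(k)}+\|\varepsilon_t\|_{(k)}\big).$$

*Proof.* The truncation lemma [16], also quoted as Eq. (4) in [1], states that for every $y$,
$$\|\mathcal H_k(y)-x^*\|^2\le\Big(1+2\sqrt{k^*/(k-k^*)}\Big)\|y-x^*\|^2.$$
Here the factor is at most $1+1/\kappa$.

Let $\mathcal I$ be the union of the supports of $x_{t-1}$, $x_t$ and $x^*$, so that $|\mathcal I|\le3k$. Then $x_t$ is also obtained by thresholding $y=\pi_{\mathcal I}(x_{t-1}-v_t/L)$.

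On the coordinate subspace of $\mathcal I$, the function $\frac L2\|x\|^2-f(x)$ is convex and $(L-\rho)$-smooth. So $x\mapsto x-\pi_{\mathcal I}\nabla f(x)/L$ is $(1-1/\kappa)$-Lipschitz there, and
$$\|y-x^*\|\le\Big(1-\frac1\kappa\Big)\|x_{t-1}-x^*\|+\frac{\sqrt3}L\big(\|\nabla f(x^*)\|_{(k)}+\|\varepsilon_t\|_{(k)}\big).$$
Multiplying by $\sqrt{1+1/\kappa}\le\min\{\sqrt2,\,1+\frac1{2\kappa}\}$ proves the claim. □

### 4.3. The Utility Bound of the DP-LP-HT

**Theorem 4.4.** *Suppose that Assumptions 1 and 2 hold, $\|x^*\|_0\le k^*$ and $k\ge(4\kappa^2+1)k^*$. For every $T$, Algorithm 2 satisfies*
$$E\|x_T-x^*\|^2\lesssim\theta^{2T}\|x^*\|^2+\frac{\|\nabla f(x^*)\|_{(k)}^2}{\rho^2}+\kappa^2\log^2(2\kappa)\,\frac{l^2}{\rho^2}\,\Psi.\tag{7}$$

*Proof.* Replacing $(\epsilon,\delta)$ by $(\epsilon/a,\delta/a)$ with $a\ge1$ divides $N$ by $a$. It multiplies $\Lambda$ and $D$ by at most $\log(ea)$, and hence $\Psi$ by at most $a^2\log^2(ea)$. Theorem 4.2, applied conditionally on $x_{t-1}$, gives
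$$\big(E\|\varepsilon_t\|_{(k)}^2\big)^{1/2}\lesssim l\,a_t\log(ea_t)\sqrt\Psi.\tag{8}$$
Since $\theta\le\vartheta^2$ and $\log(1/\vartheta)\le\frac1{3\kappa}$,
$$\sum_{t=1}^T\theta^{T-t}a_t\log(ea_t)\le8\kappa\sum_{i\ge0}\vartheta^i\Big(\log(8e\kappa)+\frac i{3\kappa}\Big)\lesssim\kappa^2\log(2\kappa).$$
Unroll Lemma 4.3, apply Minkowski's inequality, and use $\sum_i\theta^i\le2\kappa$. This gives (7). □

The second term of (7) is the sparsity bias that also appears in [1]. The third term does not grow with $T$. Since $\log(1+kD/N)\le k/N+\log(2D)$, we have
$$\Psi\le3k\Lambda/N^2\qquad\text{whenever }k\ge N\log(2D).\tag{9}$$

**Corollary 4.4.1** (Computational Complexity)**.** *Under the conditions of Theorem 4.4, suppose that $k\Lambda D\ge N$. Then a mini-batch version of Algorithm 2 is $(\epsilon,\delta)$-DP, satisfies (7), and evaluates at most $n\epsilon/2+4T$ individual gradients.*

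*Proof.* At iteration $t$, sample $b_t=\max\{4,\lceil N/a_t\rceil\}$ examples without replacement. Run LP on them with parameters $N/(4a_tb_t)$ and $\delta/a_t$. By subsampling, this step is $(\epsilon/a_t,\delta/a_t)$-DP.

In this call, $N$ is replaced by $N/(4a_t)$, which changes (8) by a constant factor. Sampling adds mean squared error at most $l^2/b_t\le l^2a_t/N$. The hypothesis gives $\nu\ge1/\Lambda$, so $1/N\lesssim\Psi$ and (8) still holds. Finally, $\sum_tb_t\le N/2+4T$. □

## 5. Lower Bounds for Private Sparse Learning

Consider the losses
$$f_i(x)=\tfrac\rho2\|x\|^2-l\langle z_i,x\rangle,\qquad\|z_i\|\le1.$$
They satisfy both assumptions with $\kappa=1$. If $\bar z$ is $k$-sparse, then (1) is solved by $x^*=l\bar z/\rho$, and $\nabla f(x^*)=0$. The minimax squared error on these instances is $(l/\rho)^2\mathcal R$, where
$$\mathcal R=\inf_{M\ (\epsilon,\delta)\text{-DP}}\ \sup_{S:\ \|\bar z\|_0\le k}E\|M(S)-\bar z\|^2.$$
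The output of $M$ may be dense, and its running time is unrestricted.

**Theorem 5.1.** *Let $\delta\le n^{-2}$, $\Lambda\le N$, $d\ge700k$ and $\Lambda/D\le k\le N^2/\Lambda$.*

(a) *If $n$ exceeds an absolute constant, then*
$$\mathcal R\gtrsim\frac{k\Lambda}{N^2}+\frac\Lambda N\min\{1,\nu\}.$$

(b) *If also $\delta\ge N^{-p}$, and $n$ exceeds a constant depending on $p$, then*
$$\mathcal R\gtrsim_p\frac\Lambda N\cdot\frac{\log(1+\nu)}{\log\log(16+\nu)}.$$

The conditions of Theorem 5.1 are in force for the rest of this section.

### 5.1. The Cost of Selecting the Support

Group privacy can handle the removal of only about $\Lambda/\epsilon$ examples. We build a hierarchy of blocks in which each level has fewer than that many examples per block. Removing one level splits a block into children that look like independent random choices. Revealing two children is then much less likely than revealing one, and this gain pays for the removal.

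**Lemma 5.2.** *Let $R,q,\omega$ be positive integers with $36(R+1)^6\le\omega\le\delta^{-1/8}$. Put*
$$g=\lceil\Lambda/D\rceil,\quad B=R+1,\quad K=gB^{R-1},\quad m=\Big\lfloor\frac{\log\omega}{2\epsilon}\Big\rfloor,\quad q'=q+(R-1)\omega.$$
*If $Rmq'\le n$ and $Kq'\le k$, then $\mathcal R\ge qR^2m^2/(87n^2)$.*

*Proof.* **The random dataset.** Level $r\in\{1,\dots,R\}$ has $n_r=B^{R-r}(q+(R-r)\omega)$ indexed blocks.

- The level-1 blocks are uniformly random disjoint $g$-subsets of $\{1,\dots,d\}$.
- For $r\ge2$, each level-$r$ block is the union of $B$ blocks of level $r-1$, called its children. The sets of child indices are disjoint and uniformly random.

The choices at different levels are independent. A block is *free* if it has no parent. All $q$ top blocks are free, and level $r<R$ has $n_r-Bn_{r+1}=B^{R-r}\omega\ge B\omega$ free blocks.

Group the level-$r$ blocks, in index order, into bundles of $B^{R-r}$ blocks. Each bundle covers $K$ coordinates. For each bundle at each level, include $m$ copies of its indicator vector divided by $\sqrt K$. This uses at most $Rmq'\le n$ examples, and the remaining examples are zero.

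The mean has $Kq'\le k$ nonzero coordinates. On every coordinate of a top block it equals $\gamma=Rm/(n\sqrt K)$.

**Heavy blocks.** Given the output of $M$, let $Y=\{j:M_j\ge\gamma/2\}$. Call a level-1 block *heavy* if at least half of its coordinates lie in $Y$. Call a higher block heavy if at least two of its children are heavy.

Let $G_0$ be the event that $Y$ contains at most $k$ coordinates that belong to no block. For $r\ge1$, let $G_r$ be the event that at most a $1/\omega$ fraction of the free level-$r$ blocks are heavy. We claim that
$$\mathbb P[G_{r-1}\setminus G_r]\le3B^2/\sqrt\omega\qquad(1\le r\le R).\tag{10}$$

Condition on the choices at all levels other than $r$. This determines which level-$r$ indices are free. Fix one free index $i$, and condition also on the choices made for the other level-$r$ blocks.

Let $S^-$ be the dataset obtained by zeroing the coordinates of block $i$ in the $m$ examples of its bundle. Because block $i$ is free, $S^-$ is determined by what we have conditioned on. The constituents of block $i$ form a uniformly random subset of the remaining pool, independent of $M(S^-)$.

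Let $F$ be the event that block $i$ is heavy and $G_{r-1}$ holds. We first bound its probability when $Y$ is computed from $M(S^-)$.

*Case $r=1$.* The pool has at least $d/2$ coordinates. The event $G_0$ requires that at most $k+g\le2k$ of them lie in $Y$. Since $d\ge700k$, we have $\log(d/16k)\ge D/2$. Thus the probability of $F$ is at most
$$2^g(4k/d)^{g/2}=(16k/d)^{g/2}\le e^{-gD/4}\le\delta^{1/4}\le\omega^{-2}.$$

*Case $r\ge2$.* The pool has $P+B$ blocks, where $P\ge B\omega$ is the number of free blocks at level $r-1$. Given $Y$, it is determined which pool blocks are heavy. The event $G_{r-1}$ requires that at most $P/\omega+B\le2P/\omega$ of them are. Thus the probability of $F$ is at most $\binom B2(2/\omega)^2\le2B^2\omega^{-2}$.

For each fixed choice of constituents, $F$ is a set of outputs, so (2) applies to $S$ and $S^-$. We have $e^{m\epsilon}\le\sqrt\omega$ and $m\delta\le n\delta\le\sqrt\delta\le\omega^{-2}$. Averaging over the constituents shows that, under $M(S)$,
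$$\mathbb P[F]\le3B^2\omega^{-3/2}.$$
Averaging over the free blocks and applying Markov's inequality proves (10).

**The error.** Sum (10) over $r$ and use $\omega\ge36B^6$. With probability at least $1/2$, either $G_0$ fails or $G_R$ holds.

If $G_0$ fails, the squared error is at least $k\gamma^2/4\ge qK\gamma^2/4$.

If $G_R$ holds, at least $q/2$ top blocks are not heavy. Each of them has at least $(B-1)^{R-1}$ level-1 descendants that are not heavy. So each has at least
$$\tfrac K2(1-1/B)^{R-1}\ge K/(2e)$$
coordinates outside $Y$. The squared error is then at least $qK\gamma^2/(16e)$.

The expected squared error is therefore at least $qK\gamma^2/(32e)\ge qR^2m^2/(87n^2)$. □

### 5.2. The Cost of Estimating the Coefficients

The next bound is essentially known [13, 14]. We include a proof for our parameter range.

**Lemma 5.3.** *If $k\ge1600\Lambda$ and $n\ge10^4$, then $\mathcal R\gtrsim k\Lambda/N^2$.*

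*Proof.* Put $m=\lfloor\Lambda/(4\epsilon)\rfloor$ and $s=\lfloor\sqrt{k/\Lambda}/40\rfloor$. Both are positive, and $sm\le n$ because $k\Lambda\le N^2$.

Draw $\mu$ uniformly from $[-1,1]^k$. Given $\mu$, draw $X_1,\dots,X_s\in\{\pm1\}^k$ with independent entries and mean $\mu$. The dataset contains $m$ copies of each $X_i/\sqrt k$, placed on the first $k$ coordinates. All other examples are zero.

Rescale the first $k$ coordinates of the output by $n\sqrt k/(sm)$ and clip them to $[-1,1]$. This gives an estimate $\hat X$ of $\bar X=\frac1s\sum_iX_i$.

Suppose that $E\|\hat X-\bar X\|^2\le k/12$. Since $E\|\bar X\|^2\ge k/3$, we get $E\langle\hat X,\bar X\rangle\ge k/8$. Also $E[\mu\mid X_1,\dots,X_s]=\frac s{s+2}\bar X$. So the scores $Z_i=\langle\hat X,X_i-\mu\rangle$ satisfy
$$\sum_iEZ_i=\frac{2s}{s+2}E\langle\hat X,\bar X\rangle\ge\frac k{12}.$$

If the copies of $X_i$ are replaced by zeros, the estimate becomes independent of $X_i$ given $\mu$. By Hoeffding's inequality, the score then exceeds $\sqrt{2k\Lambda}$ with probability at most $\delta$. By (2), the original score exceeds it with probability at most $2m\delta^{3/4}$. Since $Z_i\le2k$,
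$$\sum_iEZ_i\le s\sqrt{2k\Lambda}+4ksm\delta^{3/4}\le\frac{\sqrt2}{40}k+\frac{4k}{\sqrt n}<\frac k{12}.$$
This is a contradiction. Hence $\mathcal R\ge(sm/n)^2/12\gtrsim k\Lambda/N^2$. □

### 5.3. The Optimal Utility Bound

*Proof of Theorem 5.1.* (a) Apply Lemma 5.2 with
$$R=1,\qquad\omega=\lfloor\delta^{-1/8}\rfloor,\qquad q=\min\{\lfloor k/g\rfloor,\lfloor n/m\rfloor\}.$$
The hypotheses give $g\le k$ and $m\le n$, so $q\ge1$. Since $m\asymp\Lambda/\epsilon$ and $g\asymp\Lambda/D$, we obtain $\mathcal R\gtrsim\frac\Lambda N\min\{\nu,1\}$.

If $k<1600\Lambda$, then $k/N\le1600$, and this bound already dominates $k\Lambda/N^2$ up to a constant. Otherwise, Lemma 5.3 supplies that term.

(b) The conditions $N^{-p}\le\delta\le n^{-2}$ give $p\ge2$ and $N\ge n^{2/p}$. Take $\omega=\lfloor\delta^{-1/(4p)}\rfloor$. Then
$$n^{1/(2p)}-1\le\omega\le\min\{N^{1/4},\delta^{-1/8}\},\qquad m\asymp_p\Lambda/\epsilon.$$
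Put $\nu_0=km/(gn)$. We have $\nu_0\asymp_p\nu$ and $\nu_0\le\nu\le N$. If $\nu_0<1$, part (a) suffices.

Otherwise, let $R$ be the largest integer with $(R+1)^{R-1}\le\nu_0$, and set $q=\lfloor n/(2Rm)\rfloor$. Then
$$\frac{\log(1+\nu_0)}{\log\log(16+\nu_0)}\lesssim R\le1+\log_2N.$$
Since $n/m\ge N/\Lambda\ge N/(p\log N)$, for large $n$ we have $q\ge R\omega$ and $\omega\ge36(R+1)^6$. Therefore $q'\le2q$, which gives
$$Rmq'\le n,\qquad Kq'\le g\nu_0\cdot\frac n{Rm}\le k.$$
Lemma 5.2 now gives $\mathcal R\gtrsim Rm/n$, which is the claim. □

**Corollary 5.3.1.** *Under the conditions of Theorem 5.1(a),*
$$\mathcal R\asymp\begin{cases}k\Lambda D/N^2&\text{if }k\le N/D,\\[2pt] k\Lambda/N^2&\text{if }k\ge N\log(2D).\end{cases}$$
*Under the conditions of Theorem 5.1(b), for every admissible $k$,*
$$\frac{\Psi}{\log\log(16D)}\lesssim_p\mathcal R\lesssim\Psi.$$

*Proof.* Apply Theorem 4.4 with $k^*=k$, output sparsity $5k$ and $T$ large. This multiplies $\Psi$ by at most five, so $\mathcal R\lesssim\Psi$. The two tight cases follow from Theorem 5.1(a) and (9). Between them, $\nu\le D\log(2D)$, and parts (a) and (b) together give the last claim. □

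**Remark 5.4.** The condition $k\ge N\log(2D)$ cannot be weakened to $k\ge N$. At $k\asymp N$, under the conditions of Theorem 5.1(b), every private algorithm exceeds the known-support rate by a factor $\Omega_p(\log D/\log\log(16D))$.

## 6. Conclusions

In the parameter range of Theorem 5.1, selecting the support multiplies the optimal privacy error by $\Theta(D)$ when $k\le n\epsilon/D$, and by a constant when $k\ge n\epsilon\log(2D)$. For a bounded condition number, DP-LP-HT attains both rates. The known-support rate is thus achievable in arbitrarily high dimension, although Gaussian perturbation followed by hard thresholding misses it.

Between the two ranges, our bounds differ by a factor $O(\log\log(16D))$ when $1/\delta$ is polynomial in $n\epsilon$, and by $O(\log(2D))$ otherwise. Closing this gap remains open. We have not optimized the numerical constants or the dependence on $\kappa$.
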